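# The Number of Auxiliary Variables in MRF Order Reduction, With and Without an Error Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many auxiliary variables are needed to transform a higher-order binary energy into a first-order one, when all cliques may share them and the energy values may be approximated. For exact reduction of an image model with $k\times k$ patches, $k\ge5$, the answer is $\Theta(2^{d/2}/\sqrt d)$ per pixel, where $d=k^2$. The lower bound holds for almost every real-labeled fusion move of every analytic model whose patch potentials have a nonzero $d$-fold mixed derivative. In contrast, any fixed positive error per clique brings the number down to $O(d^2)$ per clique, once the cliques are numerous enough. The number of cliques we require is doubly exponential in $d$ for arbitrary bounded potentials, and singly exponential for fusion moves under a common prior with a fixed Lipschitz constant. For a single potential with values in $[0,1]$ and tolerance $\varepsilon\le 1/8$, the worst case is $\Theta\big(2^{d/2}\sqrt{\min\{1,\log(1/\varepsilon)/d\}}\big)$. Thus a tolerance saves at most a factor of order $\sqrt d$ on a worst-case clique, but an exponential factor on a large energy.

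**Index Terms**—Energy minimization, pseudo-Boolean function, higher-order MRFs, quadratization, fusion moves, lower bounds.

## 1 Introduction

A common way to minimize a higher-order Markov random field (MRF) with binary labels is to add auxiliary variables until only pairwise terms remain. Rosenberg [17] did this by substitution, and Kolmogorov and Zabih [12] and Freedman and Drineas [8] by minimum selection. Ishikawa [11] extended minimum selection to all degrees and combined it with fusion moves [13], which made higher-order multilabel models accessible to graph cuts.

The main obstacle to larger cliques is the number of new variables. In Section 5.4 of [11], Ishikawa argues from the number of monomials that it must grow exponentially with the clique size $d$. He then raises two questions: how to minimize this number over the whole energy, and what can be gained by tolerating an error in the energy values.

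Later work reduced the number for single monomials [3] and shared variables among monomials [4], [7]. Anthony et al. [1] settled the case of one function reproduced exactly, for which $\Theta(2^{d/2})$ variables are necessary and sufficient. Their dimension argument, however, becomes empty for a large image, and it does not apply when an error is allowed.

In this paper, we consider both questions for *all* first-order reductions. The auxiliary variables may interact with each other and with any pixel. Table 1 summarizes the results.

**TABLE 1.** Worst-case number of auxiliary variables. In the last two rows, the potentials take values in $[0,1]$.

| Energy | Error | Auxiliary variables | Source |
|---|---|---|---|
| $n$ disjoint cliques, $d$ large | $0$ | $\Theta(n2^{d/2})$ | Corollary 1 |
| All $k\times k$ patches of a square image $V$ of side at least $2k$, $k\ge5$ | $0$ | $\Theta(\lvert V\rvert 2^{d/2}/\sqrt d)$ | Theorem 2 |
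| Any $n\ge 2^d\lceil 1/(2\varepsilon)\rceil^{2^d}$ cliques | $\varepsilon n$ | $O(nd^2)$ | Theorem 3 |
| One clique, $d$ large | $\varepsilon\le1/8$ | $\Theta\big(2^{d/2}\sqrt{\min\{1,\log(1/\varepsilon)/d\}}\big)$ | Theorems 5, 6 |

So the exponential cost per clique is unavoidable for exact reduction of real-valued energies, however the variables are shared. It is also typical: it occurs for almost every real-labeled fusion move of a Fields of Experts model with generic filters. Yet an arbitrarily small tolerance removes it on large enough images.

These results concern size only. Our constructions use nonsubmodular penalties with large coefficients, and we make no claim about how well a particular solver handles them.

**Organization of the Paper.** Section 2 fixes the notation, and Section 3 recalls the known reductions that we use. Section 4 treats exact reduction of a whole energy. Section 5 gives the new reduction with a tolerance, and Section 6 treats a single clique. Section 7 applies the results to Fields of Experts. Section 8 describes the origins of our techniques, and Section 9 concludes.

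## 2 Preliminaries

### 2.1 Energies and Fusion Moves

We write $\mathbb B=\{0,1\}$ and $D=2^d$, and $\log$ has base two. All constants in $O$, $\Omega$, and $\Theta$ are absolute.

Let $V$ be a finite set of pixels, and let $\mathcal C$ be a set of $n$ distinct cliques of $d\ge3$ pixels each. The pixels of each clique are listed in a fixed order. A *binary energy* is a function of $y\in\mathbb B^V$ of the form

$$F(y)=\sum_{C\in\mathcal C}f_C(y_C)+F_1(y),\tag{1}$$

where $F_1$ is of first order, i.e., a sum of terms on at most two pixels. The *table* of $f_C$ is the list of its $D$ values. The monomials $y^S=\prod_{v\in S}y_v$, $S\subseteq V$, form a basis of the real functions on $\mathbb B^V$.

A *real-labeled energy*, with labels in an open interval $I$, is a function of $X\in I^V$ of the form

$$E(X)=\sum_{C\in\mathcal C}\varphi_C(X_C)+E_1(X),\tag{2}$$

with $E_1$ of first order. The *fusion move* between $X,P\in I^V$ minimizes the binary energy

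$$\mathcal E_{X,P}(y)=E\big((X_v+y_v(P_v-X_v))_{v\in V}\big),\tag{3}$$

which has the form (1).

Let $\partial_S$ denote differentiation once in each $X_v$, $v\in S$. We call (2) *nondegenerate analytic* if all its terms are real-analytic and no $\partial_C\varphi_C$ vanishes identically. The last condition says that $\varphi_C$ is not a sum of potentials on smaller cliques.

### 2.2 Reductions and Tolerance

A *reduction of $F$ with error $\delta$* is a quadratic polynomial $g(y,w)$, with $w\in\mathbb B^m$, such that

$$\Big|F(y)-\min_{w\in\mathbb B^m}g(y,w)\Big|\le\delta\qquad\text{for all }y\in\mathbb B^V.$$

It is *exact* if $\delta=0$. We denote the least possible $m$ by $m_\delta(F)$. The *terms* of $g$ are its monomials with nonzero coefficients. The $y$-part of a minimizer of $g$ minimizes $F$ to within $2\delta$.

## 3 Known Reductions

### 3.1 Reduction by Constraints

A *penalty* is a quadratic polynomial that is nonnegative on binary vectors. It *enforces* its zero set. A linear equation is enforced by a square, and $z=uv$ is enforced by Rosenberg's penalty $uv-2uz-2vz+3z$. Sums of penalties enforce intersections. Hence a Boolean circuit can be enforced with $O(1)$ variables and terms per binary gate.

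Let $\Pi$ be a penalty, $h$ a quadratic polynomial, and $\mu$ a sufficiently large number. Since there are finitely many binary vectors, the following hold.

- **(P1)** If each $y$ has some $w$ with $\Pi(y,w)=0$, then $\min_w(h+\mu\Pi)$ is the minimum of $h$ over those $w$.
- **(P2)** If $h\ge0$ wherever $\Pi=0$, then $h+\mu\Pi$ is a penalty that enforces $\Pi=h=0$.

### 3.2 Reduction by Splitting

For a set $U$ of pixels, introduce a variable $z_S$ for each $S\subseteq U$ with $|S|\ge2$, and write $z_{\{v\}}=y_v$. Enforce $z_S=z_{S\setminus\{v\}}y_v$ for one $v\in S$. This makes all monomials on $U$ available with fewer than $2^{|U|}$ variables. We call it *expanding* $U$.

If a clique is the union of two expanded sets, each of its monomials is a product of at most two variables. Splitting the clique in half and using (P1) gives the bound of [1]:

$$m_0(f)\le2^{\lceil d/2\rceil}+2^{\lfloor d/2\rfloor}\le3\cdot2^{d/2}\qquad\text{for every }f:\mathbb B^d\to\mathbb R.\tag{4}$$

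### 3.3 The Problem with the Known Lower Bound

The lower bound of [1] compares the number of coefficients of $g$ with the dimension of the space of energies. For (1), it gives at best that $(|V|+m)^2$ is of order at least $n2^d$. In an image with many more than $2^d$ pixels and one clique per pixel, this holds with $m=0$.

Moreover, the argument only shows that the energies with small reductions have measure zero. Such a set could still contain every integer-valued energy, or come close to every energy.

## 4 Exact Reduction of a Whole Energy

### 4.1 Disjoint Cliques

To detect the contributions of distant cliques, we multiply functions before counting dimensions.

An *analytic family* is a family of functions $F_t:\mathbb B^V\to\mathbb R$, where $t$ ranges over a connected open subset of a Euclidean space and each value $F_t(y)$ is real-analytic in $t$. A set $S\subseteq V$ is *active* if $y^S$ lies in the linear span of the family.

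**Theorem 1.** *Let $U_1,\dots,U_\nu$ be disjoint sets of at least two pixels, each having at least $s$ subsets that are active for an analytic family $F_t$. Then, for almost every $t$,*

$$m_0(F_t)\ \ge\ \frac2e\,\nu\sqrt s-\sum_{j=1}^{\nu}|U_j|.\tag{5}$$

*Proof:* Fix an integer $m\ge0$ below the right-hand side. For a map $\sigma:\mathbb B^V\to\mathbb B^m$, let $W_\sigma$ be the vector space of the functions $y\mapsto g(y,\sigma(y))$ with $g$ quadratic. If $F_t$ has an exact reduction with $m$ variables, then $F_t\in W_\sigma$, where $\sigma$ selects a minimizing $w$ for each $y$.

We claim that no $W_\sigma$ contains the whole family. Suppose one does. Then it contains $y^S$ for every active $S$. Fix the pixels outside $\bigcup_jU_j$ to zero, and put $M=m+\sum_j|U_j|\ge2\nu$.

Choose an active set $S_j\subseteq U_j$ for each $j$. The products $y^{S_1}\cdots y^{S_\nu}$ are at least $s^\nu$ distinct monomials, so they are linearly independent. Each is also a polynomial of degree at most $2\nu$ in $M$ binary-valued functions, namely the free pixels and the coordinates of $\sigma$. Such a polynomial can be taken to be multilinear. Therefore

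$$s^\nu\le\sum_{i=0}^{2\nu}\binom Mi\le\Big(\frac{eM}{2\nu}\Big)^{2\nu}.$$

This gives $M\ge(2/e)\nu\sqrt s$, contrary to the choice of $m$.

By the claim, for each $\sigma$ there is a linear functional $\Lambda$ that vanishes on $W_\sigma$ but not on the whole family. The function $t\mapsto\Lambda(F_t)$ is analytic and not identically zero, so its zero set is null. Thus $\{t:F_t\in W_\sigma\}$ is null. There are only finitely many choices of $m$ and $\sigma$. □

We use two families. The *table family* consists of the energies (1), with $F_1$ fixed and all table entries as parameters. Every subset of a clique is active for it. The *fusion family* consists of the energies (3), with $E$ fixed and $t=(X,P)$. It has only two parameters per pixel, but the same sets are active.

**Proposition 1.** *If $E$ is nondegenerate analytic, every subset of a clique is active for its fusion family.*

*Proof:* Let $S\subseteq C\in\mathcal C$. Every term of $E$ other than $\varphi_C$ misses a pixel of $C$, so $\partial_CE=\partial_C\varphi_C\not\equiv0$. Hence $\partial_SE(X)\ne0$ for some $X$.

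The span of the family is finite-dimensional, hence closed, so it contains the derivatives of $\mathcal E_{X,P}$ with respect to the parameters. Differentiate (3) once in each $P_v$, $v\in S$, and set $P=X$. The result is $\partial_SE(X)\,y^S$. □

Below, *generic* means almost every member of either of these two families, with $E$ nondegenerate analytic in the second. Taking the cliques as the sets $U_j$, and using (4) for the upper bound, we obtain:

**Corollary 1.** *A generic energy $F$ on $n$ disjoint cliques satisfies*

$$n\Big(\frac2e\,2^{d/2}-d\Big)\le m_0(F)\le3n\,2^{d/2}.$$

Thus, for large $d$, sharing variables among disjoint cliques saves at most a constant factor.

### 4.2 Overlapping Patches

When patches overlap, sharing saves more, and Theorem 1 determines how much.

**Theorem 2.** *Let $k\ge5$ and $d=k^2$. Let $\mathcal C$ consist of all $k\times k$ patches of a square image $V$ of side $\rho\ge2k$. Then*

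$$\frac{|V|\,2^{d/2}}{32k}\ \le\ m_0(F)\ \le\ \frac{51\,|V|\,2^{d/2}}{k},$$

*where the upper bound holds for every energy (1), and the lower bound for generic energies.*

*Proof:* For the upper bound, we split each patch unevenly and share the larger part. Put

$$h=\lceil4k/5\rceil,\qquad\lambda=k-h+1,\qquad r=\lceil d/2+\log k\rceil.$$

For $k\ge5$, we have $k/5\le\lambda\le h$. We also have $r\le h^2$, since $0.14k^2\ge\log k+1$.

Number the rows and columns from zero. Consider the $h\times h$ squares in the image whose top-left coordinates are multiples of $\lambda$. There are at most $(\rho/\lambda)^2\le25|V|/k^2$ of them. In each, choose $r$ pixels, called its *core*.

An $h\times h$ square has $\lambda$ consecutive positions in each direction within a patch. Hence every patch contains a core. Choose one, and call the rest of the patch its *frame*. Expand all cores and frames. By Section 3.2, this gives an exact reduction, and the number of variables is at most

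$$\frac{25|V|}{k^2}\,2^r+|V|\,2^{d-r}\le\frac{50|V|2^{d/2}}k+\frac{|V|2^{d/2}}k.$$

For the lower bound, take $\nu=\lfloor\rho/(2k)\rfloor^2\ge|V|/(16k^2)$ disjoint $2k\times2k$ blocks. Each contains at least $k^2$ patches. A patch has $2^{d-1}$ subsets that contain its top-left pixel, and such a subset determines the patch. Theorem 1 with $s=k^22^{d-1}$ gives

$$m_0(F)\ge|V|\Big(\frac{2^{d/2}}{8\sqrt2\,e\,k}-1\Big)\ge|V|\Big(\frac{2^{d/2}}{31k}-1\Big).$$

Since $2^{d/2}/k\ge31\cdot32$ for $k\ge5$, the assertion follows. □

## 5 The New Reduction with a Tolerance

### 5.1 Identical Potentials

If several cliques have the same table, their total energy depends only on how often each pattern occurs. We obtain these counts by sorting.

**Proposition 2.** *For every $f:\mathbb B^d\to\mathbb R$, the function $\sum_{j=1}^Df(x_j)$ of $x_1,\dots,x_D\in\mathbb B^d$ has an exact reduction with $O(d^2D)$ auxiliary variables and terms.*

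*Proof:* Identify $\mathbb B^d$ with $\{0,\dots,D-1\}$. A *record* consists of a $d$-bit key, a flag bit, and a $(d+1)$-bit position. We form $2D$ records:

$$(x_j,0,q_j)\quad(1\le j\le D),\qquad(\gamma,1,p_\gamma)\quad(0\le\gamma<D).$$

The bits of $q_j$ and $p_\gamma$ are auxiliary variables. We call the records of the second kind *markers*.

The Beneš network [2] on $2D$ inputs has $(2d+1)D$ two-by-two switches, and it realizes every permutation for a suitable setting of them. Pass the records through it, with one auxiliary control variable per switch. A switch is a circuit of $O(d)$ gates, so the network is enforced with $O(d^2D)$ variables and terms.

Let $(\kappa_i,\tau_i,\pi_i)$, $0\le i<2D$, be the output records. Enforce the linear equations

$$\pi_i=i,\qquad\kappa_0=0,\qquad\tau_0=1,\qquad\kappa_i=\kappa_{i-1}+\tau_i\quad(i\ge1).\tag{6}$$

Their squares have $O(d^2D)$ terms in all.

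These constraints can be met for every input. Sort the records by key, with each marker first among the records with its key, and set each position field to the place that the record receives.

Conversely, suppose they are met. Then marker $\gamma$ is in place $p_\gamma$, and the first record is marker $0$. The key increases by one at each later marker and is unchanged elsewhere. With $p_D=2D$, it follows that exactly $p_{\gamma+1}-p_\gamma-1$ of the $x_j$ equal $\gamma$. Hence

$$\sum_{j=1}^Df(x_j)=\sum_{\gamma=0}^{D-1}f(\gamma)\,(p_{\gamma+1}-p_\gamma-1).$$

The right-hand side is affine in the auxiliary variables, so (P1) applies. □

### 5.2 General Case

A tolerance lets us make many tables identical.

**Theorem 3.** *In each of the following cases, there is a reduction with*

$$O\big(d^2(n+K2^d)\big)$$

*auxiliary variables and terms, apart from the terms of the first-order part. The cliques may overlap arbitrarily.*

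1. *The energy (1) has at most $K$ distinct tables. The reduction is exact.*
2. *The potentials in (1) take values in $[0,1]$, and $K=\lceil1/(2\varepsilon)\rceil^{2^d}$. The error is $\varepsilon n$.*
3. *The energy is a fusion energy (3) with $I=(0,1)$, all $\varphi_C$ equal one function $\varphi$ with Lipschitz constant $L>0$ in the maximum norm, and $K=\lceil L/(2\varepsilon)\rceil^{2d}$. The error is $\varepsilon n$.*

*In particular, $O(d^2)$ variables and terms per clique suffice when $n\ge K2^d$.*

*Proof:* In case 1, divide the cliques with each table into batches of $D$. Fill an incomplete batch with constant arguments, and subtract their constant contribution. There are at most $n/D+K$ batches. Apply Proposition 2 to each, with separate auxiliary variables. Substituting pixels or constants for the arguments keeps the polynomial quadratic.

In case 2, divide $[0,1]$ into $\lceil1/(2\varepsilon)\rceil$ equal intervals and round each table entry to the midpoint of its interval. Each potential changes by at most $\varepsilon$, and at most $K$ tables remain. Apply case 1.

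In case 3, round the labels $X_v$ and $P_v$ in the same way, using $\lceil L/(2\varepsilon)\rceil$ intervals, but only inside the potentials $\varphi$. Each potential changes by at most $\varepsilon$. Its table is now determined by $2d$ rounded labels, so case 1 applies. □

For example, fix a nondegenerate analytic patch model on labels in $(0,1)$ with a common Lipschitz potential, and fix any $\varepsilon>0$. On every sufficiently large square image, almost every fusion move needs $\Theta(2^{d/2}/\sqrt d)$ variables per patch to be reduced exactly. With error $\varepsilon$ per patch, every move needs only $O(d^2)$, and the constant does not depend on $\varepsilon$.

Case 1 also shows why Section 4 needs real parameters. A binary MRF with one common table has an exact reduction with $O(d^2)$ variables per clique as soon as $n\ge2^d$.

### 5.3 The Number of Necessary Cliques

In case 2, we require $n$ to be doubly exponential in $d$. This cannot be avoided if the number of *terms* per clique is to be polynomial.

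**Theorem 4.** *Let $d\ge6$. On $n$ disjoint cliques, there is a sum of $\{0,1\}$-valued potentials for which every reduction with error $n/8$ has at least $n2^d/\big(50(d+\log n)\big)$ terms.*

*Proof:* Consider all choices $T$ of $n$ tables with $D/2$ zeros and $D/2$ ones each, and let $F_T$ be their sum. There are $\binom D{D/2}^n\ge2^{0.9nD}$ choices. Suppose each has a reduction $g_T$ with error $n/8$ and at most $s$ terms. We may assume $s\le nD$.

Name the auxiliary variables $w_1,\dots,w_{2s}$. Record the monomials of $g_T$ as a list of length $s$, allowing zero coefficients. There are at most $(nd+2s+1)^{2s}\le(4nD)^{2s}$ lists.

For $1\le i\le D/2$, let $y_T^{(i)}$ give each clique the $i$th zero of its table. Let $w_T^{(i)}$ minimize $g_T(y_T^{(i)},\cdot)$. The *signature* of $T$ consists of its list and, for each listed monomial, the sum of its values at these $D/2$ points. There are at most $(4nD)^{2s}D^s\le(4nD)^{3s}$ signatures.

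If $T$ and $T'$ have the same signature, then

$$\sum_iF_T\big(y_{T'}^{(i)}\big)\le\sum_ig_T\big(y_{T'}^{(i)},w_{T'}^{(i)}\big)+\frac{nD}{16}=\sum_ig_T\big(y_T^{(i)},w_T^{(i)}\big)+\frac{nD}{16}\le\frac{nD}8.$$

The left-hand side counts the entries that are zero in $T'$ and one in $T$. Both choices have the same number of zeros, so they differ in at most $nD/4$ entries. By the entropy bound for a Hamming ball, at most $2^{0.82nD}$ choices share a signature.

Hence $3s\log(4nD)\ge0.08nD$. Since $\log(4nD)\le\frac43(d+\log n)$, the bound follows. □

## 6 A Single Clique

### 6.1 Storing Many Values in One Coefficient

In (4), each pairwise coefficient of the objective carries one real number. When only a few bits of each table entry matter, we can pack several entries into one coefficient. The following constraint reads such a coefficient into binary variables.

**Proposition 3.** *Let $q=2^\ell$, and let $A$ be a $q\times q$ matrix whose indices and entries lie in $\{0,\dots,q-1\}$. There is a penalty in three $\ell$-bit numbers $a,j,t$ and $5q$ further variables that can be made zero if and only if $t=A_{aj}$.*

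*Proof:* Introduce $u\in\mathbb B^q$ and enforce $\sum_iu_i=1$ and $\sum_iiu_i=a$. Then $u$ is the indicator vector of $a$. In the same way, introduce indicator vectors $r$ of $j$ and $v$ of $t$.

For each $\theta\in\{-\frac12,\frac12\}$, introduce $z^\theta\in\mathbb B^q$ and the quadratic polynomial

$$h_\theta=\sum_iz_i^\theta\Big(t+\theta-\sum_\alpha A_{\alpha i}u_\alpha\Big)-\sum_{\alpha,\beta}u_\alpha v_\beta\sum_i\min\{0,\beta+\theta-A_{\alpha i}\}.$$

Suppose the indicator constraints hold, and put $c_i=t+\theta-A_{ai}$, which is never zero. Then

$$h_\theta=\sum_i\big(z_i^\theta c_i-\min\{0,c_i\}\big)\ge0.$$

Equality holds exactly when $z^\theta$ marks those $i$ with $A_{ai}>t+\theta$. By (P2), we can enforce this for both values of $\theta$.

Finally, add the penalty $\sum_ir_i\big(1-z_i^{-1/2}+z_i^{1/2}\big)$. It vanishes exactly when $t-\frac12<A_{aj}<t+\frac12$. □

**Theorem 5.** *For every integer $b\ge1$ and every $f:\mathbb B^d\to\{0,\dots,2^b-1\}$,*

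$$m_0(f)\le28\cdot2^{d/2}\sqrt{\min\{1,b/d\}}.$$

*The same bound holds for $m_\varepsilon(f)$ when $f$ takes values in $[0,1]$, $0<\varepsilon<1$, and $b=\lceil\log(1/\varepsilon)\rceil$.*

*Proof:* If $b>d/4$, use (4). Otherwise, let $h=2^\eta$ be the largest power of two with $hb\le d/4$, and put $\ell=\lceil(d-\eta)/2\rceil$. Since $\eta\le d/2$ and $h>d/(8b)$, we have

$$hb\le\ell,\qquad q=2^\ell\le\sqrt{2D/h}\le4\sqrt{bD/d}.$$

Split the argument of $f$ into three numbers $(a,j,c)$ with $\ell$, $d-\eta-\ell\le\ell$, and $\eta$ bits. Define

$$A_{aj}=\sum_{c=0}^{h-1}2^{bc}f(a,j,c)<q,$$

and fill any unused columns with zeros.

Introduce an $\ell$-bit number $t$ and enforce $t=A_{aj}$ by Proposition 3. Introduce also an indicator vector $\xi\in\mathbb B^h$ of $c$. If $t_0,t_1,\dots$ are the bits of $t$, then

$$f(a,j,c)=\sum_{c'=0}^{h-1}\xi_{c'}\sum_{i=0}^{b-1}2^it_{bc'+i}$$

whenever the constraints hold. This is quadratic, so (P1) gives an exact reduction with $5q+\ell+h\le7q$ variables.

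For the last assertion, round $f$ to a value in $2^{-b}\{0,\dots,2^b-1\}$. The error is at most $2^{-b}\le\varepsilon$. □

### 6.2 The Number of Necessary Auxiliary Variables

Coefficients may have unlimited precision, so one might hope to pack still more into them. The next proposition rules this out.

Let $s$ be the number of monomials of degree at most two in $d+m$ binary variables, so that $s\le(d+m)^2$. Let $\Phi(y,w)\in\mathbb B^s$ list their values. Every quadratic polynomial is $\theta\cdot\Phi$ for some $\theta\in\mathbb R^s$.

**Proposition 4.** *The functions $y\mapsto\min_{w\in\mathbb B^m}\theta\cdot\Phi(y,w)$ lie in a union of at most $(D+1)^s$ linear subspaces of $\mathbb R^D$, each of dimension at most $s$.*

*Proof:* First consider only those $\theta$ that take distinct values on distinct vectors of $\mathbb B^s$. Each $y$ then has a unique minimizing vector $\Phi_y(\theta)$ among the $\Phi(y,w)$.

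We claim that the sum $\sum_y\Phi_y(\theta)\in\{0,\dots,D\}^s$ determines all of its summands. Indeed, if $\theta'$ gives the same sum, then

$$\sum_y\theta\cdot\big(\Phi_y(\theta')-\Phi_y(\theta)\big)=0.$$

Each term is nonnegative by minimality, so each is zero. Hence $\Phi_y(\theta')=\Phi_y(\theta)$ for all $y$.

Thus at most $(D+1)^s$ tuples $(\Phi_y)_y$ occur. For each, the function lies in the image of the linear map $\theta\mapsto(\theta\cdot\Phi_y)_y$. The union of these images is closed, and the $\theta$ considered are dense. The remaining $\theta$ are therefore covered by continuity. □

**Theorem 6.** *Let $0<\varepsilon\le1/8$ and $b=\log(1/\varepsilon)$. Choose the values of $f:\mathbb B^d\to[0,1]$ independently and uniformly. With probability at least $1-2^{-D/2}$,*

$$m_\varepsilon(f)\ge\sqrt{\frac{b\,2^d}{6(d+b+3)}}-d.$$

*Proof:* We may assume the right-hand side is positive. Let $m$ be the largest integer below it. Then $s(d+b+3)\le bD/6$.

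If $m_\varepsilon(f)\le m$, then $f$ is within $\varepsilon$, in the maximum norm, of a point in one of the subspaces of Proposition 4. That point has norm at most $1+\varepsilon$. By comparing volumes, the ball of radius $1+\varepsilon$ in the subspace has an $\varepsilon$-net of size at most

$$\big(1+2(1+\varepsilon)/\varepsilon\big)^s\le(3/\varepsilon)^s.$$

The probability that $f$ is within $2\varepsilon$ of a given point is at most $(4\varepsilon)^D$. Since $b\ge3$, the total probability is at most

$$(D+1)^s(3/\varepsilon)^s(4\varepsilon)^D\le2^{s(d+b+3)-bD/3}\le2^{-D/2}.\qquad\square$$

For large $d$, Theorems 5 and 6 agree up to a constant factor, uniformly in $\varepsilon\le1/8$. This is the last row of Table 1.

### 6.3 Preserving Only the Minimizers

One may ignore the energy values and ask only that the minimizers be preserved. Say that $g$ *realizes* $Z\subseteq\mathbb B^d$ if $Z$ is the set of $y$-parts of the global minimizers of $g$.

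**Corollary 2.** *Every nonempty $Z\subseteq\mathbb B^d$ is realized by a quadratic polynomial with at most $28\sqrt{2^d/d}$ auxiliary variables. All but a fraction $2^{-D/2}$ of the subsets need at least $\sqrt{2^{d-1}/(d+1)}-d$.*

*Proof:* For the first assertion, apply Theorem 5 to the indicator function of the complement of $Z$.

For the second, let $g$ realize $Z$, and choose a global minimizer $(y,w_y)$ for each $y\in Z$. Associate with $Z$ the vector $\sum_{y\in Z}\Phi(y,w_y)$. Its coordinate for the constant monomial is $|Z|$.

If $Z'$ has the same vector, then $|Z'|=|Z|$, and the values of $g$ at the points chosen for $Z'$ sum to $|Z|\min g$. All these points therefore minimize $g$. Thus $Z'\subseteq Z$, and so $Z'=Z$. Hence at most $(D+1)^s$ sets are realized with $m$ variables. This is at most $2^{D/2}$ when $m$ is below the stated bound. □

## 7 Fields of Experts

The experiments in [11] use the Fields of Experts prior [18], whose patch potential is

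$$\varphi(X_C)=\sum_{i=1}^H\alpha_i\,\psi(J_i\cdot X_C),\qquad\psi(u)=\ln(1+u^2/2),\quad\alpha_i>0.$$

We take labels in $(0,1)$ and a quadratic data term. For this model, a tolerance helps without any condition on the number of patches.

**Proposition 5.**

1. *Suppose that some filter has no zero entry and is not parallel to any other filter. Then, under the size assumptions of Theorem 2, almost every fusion move needs at least $|V|2^{d/2}/(32\sqrt d)$ auxiliary variables for an exact reduction.*
2. *Let $R=\max_i\|J_i\|_1$ and $\alpha=\sum_i\alpha_i$. Every fusion move has a reduction with error $\varepsilon$ per patch and $O\big(H(1+(\alpha R^2/\varepsilon)^{1/4})\big)$ auxiliary variables per patch.*

*Proof:* For part 1, let $J_1$ be the distinguished filter. For each $i>1$, differentiate $\partial_C\varphi$ in a direction orthogonal to $J_i$ but not to $J_1$. What remains is a nonzero multiple of $\psi^{(d+H-1)}(J_1\cdot X_C)$. This is not identically zero, since $\psi$ is not a polynomial. Hence the energy is nondegenerate analytic, and Theorem 2 applies.

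For part 2, we discretize the half-quadratic representation of Geman and Yang [10]. Put $G(u)=u^2-\psi(u)$, so that $1\le G''\le3$. Let $G^*$ be its convex conjugate. By strong convexity,

$$0\le\big(u^2-pu+G^*(p)\big)-\psi(u)\le\tfrac12\big(p-G'(u)\big)^2.\tag{7}$$

In a fusion move, a filter response $u$ is affine in $y$ and stays in an interval of length at most $R$. Thus $G'(u)$ stays in an interval of length at most $3R$. Choose an arithmetic progression of $2^b=O(1+R\sqrt{\alpha/\varepsilon})$ values that comes within $\sqrt{2\varepsilon/\alpha}$ of every point of this interval.

Let $p$ range over the progression, as an affine function of $b$ auxiliary bits. Then $u^2-pu$ is quadratic. By (4), $G^*(p)$ has an exact reduction with at most $3\cdot2^{b/2}$ more variables. By (7), minimizing over all of them gives $\psi(u)$ to within $\varepsilon/\alpha$. Multiply by $\alpha_i$ and sum over the filters. □

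## 8 Relations to Other Methods

### 8.1 Dimension Arguments

The passage from a reduction to one of finitely many spaces $W_\sigma$ is due to Anthony et al. [1]. The case $\nu=1$ of Theorem 1 for the table family is essentially their argument. Counting products to strengthen a dimension bound is a known device in algebraic complexity; see Shoup and Smolensky [19] and Raz [16]. Here it makes the bound additive over the image, and Proposition 1 transfers the bound to the fusion moves of a fixed model.

### 8.2 Mass Production

Uhlig [20] and Paul [15] showed that circuits can evaluate many copies of a Boolean function at a low cost per copy. Answering a batch of table lookups by sorting is a standard technique, and Friedl et al. [9] use sorting networks in quadratic formulations of permutation problems. Proposition 2 adapts these ideas. It extracts counts rather than table values, so it is exact for real tables and its size does not depend on the precision.

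### 8.3 Threshold Circuits

The order $\sqrt{2^d/d}$ is also the worst-case gate count of threshold circuits, by Lupanov [14]. In a reduction, however, minimizing over a threshold variable leaves an input-dependent residue in the energy. The last sum in $h_\theta$ cancels these residues.

Identifying an optimizer by a sum of feature vectors goes back to Chow [5]. Elizalde and Woods [6] give related bounds on the number of inference functions of a graphical model. Theorem 4, Proposition 4, and Corollary 2 use Chow's idea.

## 9 Conclusions

We have determined, up to constant factors, the number of auxiliary variables needed to reduce a generic patch energy exactly. We have done the same for a single bounded potential at every tolerance up to $1/8$. We have also shown that, with enough cliques, any positive tolerance per clique replaces the exponential cost by $O(d^2)$.

Two questions about size remain open. We do not know whether $d^2$ is optimal in Theorem 3. Nor do we know whether, for arbitrary tables, the number of variables per clique can become polynomial before $n$ is doubly exponential, since Theorem 4 bounds only the number of terms.

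## References

[1] M. Anthony, E. Boros, Y. Crama, and A. Gruber, "Quadratic Reformulations of Nonlinear Binary Optimization Problems," *Math. Programming*, vol. 162, pp. 115-144, 2017.

[2] V. E. Beneš, "Optimal Rearrangeable Multistage Connecting Networks," *Bell System Technical J.*, vol. 43, pp. 1641-1656, 1964.

[3] E. Boros, Y. Crama, and E. Rodríguez-Heck, "Compact Quadratizations for Pseudo-Boolean Functions," *J. Combinatorial Optimization*, vol. 39, pp. 687-707, 2020.

[4] E. Boros and A. Gruber, "On Quadratization of Pseudo-Boolean Functions," arXiv:1404.6538, 2014.

[5] C. K. Chow, "On the Characterization of Threshold Functions," *Proc. Symp. Switching Circuit Theory and Logical Design*, pp. 34-38, 1961.

[6] S. Elizalde and K. Woods, "Bounds on the Number of Inference Functions of a Graphical Model," *Statistica Sinica*, vol. 17, 2007.

[7] A. Fix, A. Gruber, E. Boros, and R. Zabih, "A Graph Cut Algorithm for Higher-Order Markov Random Fields," *Proc. IEEE Int'l Conf. Computer Vision*, pp. 1020-1027, 2011.

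[8] D. Freedman and P. Drineas, "Energy Minimization via Graph Cuts: Settling What Is Possible," *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, vol. 2, pp. 939-946, 2005.

[9] K. Friedl, L. Gegő, L. Kabódi, and V. Nemkin, "Succinct QUBO Formulations for Permutation Problems by Sorting Networks," arXiv:2603.07579, 2026.

[10] D. Geman and C. Yang, "Nonlinear Image Recovery with Half-Quadratic Regularization," *IEEE Trans. Image Processing*, vol. 4, no. 7, pp. 932-946, 1995.

[11] H. Ishikawa, "Transformation of General Binary MRF Minimization to the First-Order Case," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 33, no. 6, pp. 1234-1249, 2011.

[12] V. Kolmogorov and R. Zabih, "What Energy Functions Can Be Minimized via Graph Cuts?" *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 26, no. 2, pp. 147-159, 2004.

[13] V. Lempitsky, C. Rother, S. Roth, and A. Blake, "Fusion Moves for Markov Random Field Optimization," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 32, no. 8, pp. 1392-1405, 2010.

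[14] O. B. Lupanov, "On the Synthesis of Circuits from Threshold Elements," *Problemy Kibernetiki*, vol. 26, 1973 (in Russian).

[15] W. J. Paul, "Realizing Boolean Functions on Disjoint Sets of Variables," *Theoretical Computer Science*, vol. 2, pp. 383-396, 1976.

[16] R. Raz, "Elusive Functions and Lower Bounds for Arithmetic Circuits," *Theory of Computing*, vol. 6, pp. 135-177, 2010.

[17] I. G. Rosenberg, "Reduction of Bivalent Maximization to the Quadratic Case," *Cahiers du Centre d'Etudes de Recherche Operationnelle*, vol. 17, pp. 71-74, 1975.

[18] S. Roth and M. J. Black, "Fields of Experts: A Framework for Learning Image Priors," *Proc. IEEE Conf. Computer Vision and Pattern Recognition*, vol. 2, pp. 860-867, 2005.

[19] V. Shoup and R. Smolensky, "Lower Bounds for Polynomial Evaluation and Interpolation Problems," *Computational Complexity*, vol. 6, pp. 301-311, 1997.

[20] D. Uhlig, "On the Synthesis of Self-Correcting Schemes from Functional Elements with a Small Number of Reliable Elements," *Math. Notes Acad. Sci. USSR*, pp. 558-562, 1974.
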